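# Certifying the Front-Door Formula without Verma Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharya and Nabi (2022) showed that, in a system of four observed variables, a Verma constraint between an anchor and the outcome confirms the front-door model. They assume that the candidate mediator is a true mediator and that the distribution is Verma faithful. We drop the first assumption and replace the second by genericity of only those mechanisms that link the anchor to the treatment. Mediator and outcome mechanisms may be adversarial. The result allows covariates, sets of mediators and outcomes on general state spaces, and multi-stage Tian–Pearl functionals. It yields a necessary and sufficient graphical criterion that contains the original theorem. We also determine the sharp range of the causal effect when an observable relevance condition fails. Finally, we bound the bias of the front-door formula by the observed violation of the constraint, with a universal constant.

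## 1 Introduction

The front-door formula (Pearl, 1995) recovers a causal effect under hidden confounding, but its premises are hard to defend from subject knowledge alone. Bhattacharya and Nabi (2022), henceforth BN, proposed checking them through a Verma constraint (Robins, 1986; Verma and Pearl, 1990) involving an auxiliary "anchor" variable. Their theorem rests on *Verma faithfulness*, which postulates that the constraint holds only if the graph identifies the effect of the mediator and displays a corresponding separation. This restricts the mediator and outcome mechanisms, which are the parts of the system under test.

We show that no such restriction on these mechanisms is needed. Our contributions are as follows. (i) In a model with arbitrary hidden structure, perturb only the mechanisms along one walk from the anchor to the treatment. For almost every perturbation, the constraint and an observable relevance condition imply that the front-door formula, or its multi-stage extension, is exact (Theorem 1). (ii) We derive a necessary and sufficient graphical criterion, and obtain the conclusion of BN for almost every discrete model, with any number of variables (Theorem 2). (iii) We find the sharp range of the effect when relevance fails in some strata (Theorem 3). (iv) We prove a dimension-free bias bound for approximate constraints, whose main term is optimal up to a constant (Theorem 4).

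**Related work:** Guo, Benkeser and Nabi (2026) develop flexible and doubly robust tests of the constraint. Bhattacharya, Ocelli and Westling (2026) use it to weight competing estimators, again under Verma faithfulness. Our results concern what a successful test establishes. Anchor criteria for covariate adjustment appear in Entner, Hoyer and Spirtes (2013), and Shah, Shanmugam and Kocaoglu (2023) justify front-door-like formulas by ordinary independences and partial knowledge of the graph. For a *known* graph, Wu and Robeva (2026) weaken Pearl's criterion, and Freni, Henckel and Weichwald (2026) characterize exactly when the formula is valid. Meek (1995) and Boeken, Forré and Mooij (2026) prove that ordinary faithfulness is typical when *all* mechanisms vary. We borrow from the latter paper the device of mixing each mechanism with another kernel. Uhler et al. (2013) quantify near-violations of faithfulness, and Glynn and Kashin (2018) express front-door bias through unobserved quantities. To our knowledge, no earlier result certifies the formula from the Verma constraint for arbitrary mediator and outcome mechanisms.

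## 2 Problem Setup & Motivation

Let $A$ be a treatment, $M$ a candidate mediator, $Y$ an outcome and $Z$ an anchor. The constraint studied by BN states that

$$q(y\mid m,z)=\sum_a p(a\mid z)\,p(y\mid a,m,z)$$

does not depend on $z$. They assume:

- **(A1)** $M$ mediates the effect of $A$ on $Y$.
- **(A2)** $Z$ is not a descendant of $A$, $Z\not\perp A$, and $Z\not\perp Y\mid A,M$.
- **(A3)** The distribution is Verma faithful. In particular, the constraint holds only if the graph identifies $p(Z,A,Y\mid \mathrm{do}(m))$ and separates $Z$ from $Y$ after this intervention.

Their Theorem 1 concludes from the constraint that no bidirected path joins $A$ to one of its children. This is the identification condition of Tian and Pearl (2002).

The route through (A3) does not extend to sets of mediators. Take $M=(M',M'')$ and the graph

$$Z\to A\to M'\to M''\to Y,\qquad A\leftrightarrow Y,\qquad M''\leftrightarrow Y, \tag{1}$$

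which is Example 3.4 of Freni et al. (2026) with an anchor added. By Theorem 2 below, both the constraint and the front-door formula hold in this graph. Yet the effect of $M$ is not identified, because of the pair $M''\to Y$, $M''\leftrightarrow Y$.

Some assumption against coincidences is unavoidable, since every observed law can also be generated by a complete DAG without confounding. We show that it suffices to exclude coincidences in how the anchor is connected to the treatment.

## 3 Causal Graphical Models

A causal model consists of a finite DAG $\mathcal G$ and, for each vertex $V$, a conditional density $f_V$ given its parents, called its *mechanism*. Densities are taken with respect to σ-finite measures, and interventions are defined by the truncated factorization.

The observed variables are a treatment $A$ with finitely many values, an anchor $Z$, covariates $C$, and disjoint blocks of variables

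$$M_1,\ Y_1,\ \dots,\ M_J,\ Y_J.$$

The set $C$ and all blocks except $Y_J$ may be empty. All other vertices are hidden. Write $X=(C,Z)$. The *history* of a block consists of $X$ and the blocks listed before it.

For a positive observed density, and with the values of the variables suppressed, define

$$s(a)=p(a\mid x),\qquad k_j(a)=\prod_{i\le j}p(m_i\mid a,\text{history}),\qquad r_j(a)=p(y_j\mid a,\text{history}),$$

$$Q_j=\sum_a s(a)\,r_1(a)\cdots r_j(a),\qquad Q_0=1,\qquad q_j=Q_j/Q_{j-1}.$$

Let $k_j^*(a)$ and $r_j^*(a)$ be the counterparts of $k_j(a)$ and $r_j(a)$ computed from $p(\cdot\mid \mathrm{do}(a))$. Integrating $Q_j$ over $y_j$ gives $Q_{j-1}$, so $q_j$ is a density in $y_j$. We study the constraint

$$Q_J\ \text{ does not depend on } z, \tag{V}$$

and the formula

$$p(x,m_1,y_1,\dots,m_J,y_J\mid \mathrm{do}(a))=p(x)\,k_J(a)\,Q_J. \tag{F}$$

Identities between densities are understood almost everywhere (a.e.).

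When $J=1$ we omit the index. Then (V) is the constraint of BN and (F) is the front-door formula with covariates. For larger $J$, (F) has the form of the Tian–Pearl functional, in which the $Y$-blocks contain the post-treatment variables in the district of $A$. We do not assume that the blocks have this meaning.

A walk is *open given $C$* if its colliders lie in $C$ and its non-colliders do not. Such a walk exists exactly when its endpoints are d-connected given $C$. The *split graph* $\mathcal G'$ is obtained by moving all edges out of $A$ to a new root $A'$, as in Richardson and Robins (2013).

## 4 Testability Without Verma Faithfulness

We use two assumptions.

- **(B1)** $A$ is not an ancestor of a variable in $X$. No variable in a block is an ancestor of $A$ or of a variable in $X$.
- **(B2)** There is a walk from $Z$ to $A$ that is open given $C$, with vertex set $T$. The variables in $T$ are non-degenerate, and the joint density of $T$ and the observed variables is positive a.e.

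Assumption (B1) holds if $X$ is determined before treatment and the blocks after it. It follows from (A1) and (A2). The walk in (B2) exists whenever $Z\not\perp A\mid C$, and the analyst need not know it. We shorten it so that $Z$ and $A$ occur only at its ends.

**Perturbations.** Divide the state space of each $V\in T\setminus\{A\}$ into two *cells* of positive measure, labelled 0 and 1. The cells of $A$ are its values. For each $V\in T$, let $g_V$ be a positive function with integral one over every cell. For each configuration $b$ of the cells of the parents of $V$ that lie in $T$, choose a *row* $\theta_{V,b}$ of non-negative numbers, one per cell of $V$, with sum $|\theta_{V,b}|<1$. Replace $f_V$ by

$$f_V^\theta(v\mid \mathrm{pa})=(1-|\theta_{V,b}|)\,f_V(v\mid \mathrm{pa})+\theta_{V,b}(\text{cell of }v)\,g_V(v). \tag{2}$$

Thus $V$ is occasionally reset to a random value. If the walk is the single edge $Z\to A$, we perturb only $A$.

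The parameters form a finite-dimensional convex set $\Theta$, and $\theta=0$ is the original model. No edge is added, and all mechanisms outside $T$ stay fixed. For a binary treatment with $Z\to A$, the set $\Theta$ has dimension four, however complicated the rest of the model is.

Call (V) **stable** if it holds for every $\theta\in\Theta$. This is a localized version of Pearl's (2009) notion of stability. Under (A3), applied to the true graph, (V) holds for all mechanisms on that graph and is therefore stable. The converse fails: the proof of Theorem 3 constructs stable models with an edge $A\to Y$ and a hidden parent shared by $A$, $M$ and $Y$.

**Theorem 1.** *Assume (B1) and (B2).*

*(a) If (V) is not stable, it fails for Lebesgue-almost every $\theta\in\Theta$.*

*(b) If (V) is stable, then for every $\theta\in\Theta$, every $a$ and every $j$,*

$$r_j^*(a)=q_j, \tag{3}$$

$$\{r_j(a)-q_j\}\,\{k_j(a)-k_j^*(a)\}=0. \tag{4}$$

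*In particular, (F) holds at almost every history of $Y_J$ at which $r_J(a)$ and $q_J$ define different distributions of $Y_J$.*

*(c) If the walk is the edge $Z\to A$, then (V), (3) and (4) at $\theta=0$ imply that (V) is stable.*

We call the last condition in (b) *relevance*. It involves only the observed law. For $J=1$ and binary $A$, it says that $Y$ is associated with $A$ in the stratum $(x,m)$. Parts (a) and (b) together say that, for every model satisfying (B1) and (B2) and almost every perturbation, the constraint and relevance imply the formula. Part (c) says that, for an anchor that is a parent of the treatment, (3) and (4) express the entire content of stability.

The proof has two steps; all proofs are in the Appendix. First, we propagate the invariance in $z$ along the walk and find that $Q_J$ is unaffected by resetting the treatment. Second, resetting the treatment mixes the observed and interventional laws, so this invariance becomes a quadratic identity in the mixing weight. The leading coefficient gives the exclusion restriction (3). The middle coefficient gives (4), which controls confounding between the treatment and the mediators.

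If all mechanisms are allowed to vary, the distributional conclusions become graphical.

**Theorem 2.** *Let $\mathcal G$ satisfy (B1). Suppose that $Z$ is d-connected to $A$ given $C$, and to $Y_J$ given all other observed variables. Give every vertex a finite state space with at least two elements, and consider strictly positive conditional probability tables. The following are equivalent.*

1. *(V) holds for a set of tables of positive Lebesgue measure.*
2. *(V) holds for all tables.*
3. *For every $j$, the following d-separations hold in $\mathcal G'$:*

$$Y_j\perp \{Z,A'\}\mid C,\ \text{earlier blocks}, \tag{G1}$$

$$M_j\perp A\mid A',\ X,\ \text{earlier blocks}. \tag{G2}$$

*If these hold, then (F) holds for all tables, and in the latent projection of $\mathcal G$ no bidirected path joins $A$ to one of its children.*

For $J=1$, conditions (G1) and (G2) are anchored versions of the Wu–Robeva conditions, as formulated by Freni et al. (2026). Both hold in graph (1). Since dependence implies d-connection, we obtain the following.

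**Corollary 2.1.** *For every DAG satisfying (B1) and almost every choice of tables, the following implication holds. If (V) is true, $Z\not\perp A\mid C$, and $Z\not\perp Y_J$ given the other observed variables, then (F) holds and no bidirected path joins $A$ to one of its children.*

Theorem 1 of BN is the case of Theorem 2 with $J=1$, $C=\emptyset$ and single variables $M$ and $Y$. Indeed, replace each bidirected edge by a hidden parent. Then (A1) and (A2) give (B1) and the two d-connections, and (A3) gives statement 2.

## 5 Bounds On The Causal Effect

In this section $J=1$, the outcome is real-valued, and a treatment value $a$ is fixed. Write $s=s(a)$, $k=k(a)$, $r=r(a)$, and

$$\mu_z(m,c)=\int y\,q(y\mid m,c,z)\,dy,\qquad \psi=\int p(x)\,k\,\mu_z\,dm\,dx.$$

Thus $\psi$ is the front-door value for $\mathbb E[Y\mid \mathrm{do}(a)]$.

**When relevance fails in some strata.** Given (V), assumption (A2) guarantees relevance only in some stratum. This suffices in Theorem 2, but not for arbitrary mediator mechanisms. The next result measures the loss exactly.

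Let the observed variables be finite. Let $I_x$ be the set of $m$ at which $r$ and $q$ are the same distribution of $Y$. When $I_x$ is non-empty, let $\mu_x^-$ and $\mu_x^+$ be the minimum and maximum of $\mu_z(m,c)$ over $m\in I_x$.

**Theorem 3.** *Let $p$ be a positive observed law satisfying (V). Consider all models with this observed law that satisfy (B1) and (B2) and in which (V) is stable. The values of $\mathbb E[Y\mid \mathrm{do}(a)]$ in these models form exactly the interval $[\psi+L^-,\ \psi+L^+]$, where*

$$L^\pm=\sum_x p(x)(1-s)\sum_{m\in I_x}k\,\{\mu_x^\pm-\mu_z(m,c)\}.$$

*Hence a stable constraint identifies this mean if and only if $\mu_z(\cdot,c)$ is constant on every $I_x$.*

**When the constraint holds approximately.** A test can only establish that the violation of (V) is small. We bound the resulting bias in the manner of smoothed analysis (Spielman and Teng, 2004).

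Let $Z$ be binary and $Y\in[0,1]$. The variables $C$, $M$ and the hidden variables are arbitrary. For $t_0,t_1\in[0,1)$, modify the model so that units with $Z=z$ have their treatment replaced by $a$ with probability $t_z$. This does not change $\mathbb E[Y\mid \mathrm{do}(a)]$. From the observed law of the modified model, compute $\psi$, the regression $\nu=\mathbb E[Y\mid a,m,x]$, and

$$\Delta=\mathbb E\big[\mathbb I(A=a)\,|\mu_1(M,C)-\mu_0(M,C)|\big],$$

$$w(\gamma)=\int p(x)\,k\;\mathbb I\big(s^2|\nu-\mu_z|<\gamma\big)\,dm\,dx.$$

Here $\Delta$ measures the violation of the constraint, and $w(\gamma)$ is the weight of the weakly relevant strata.

**Theorem 4.** *Take any such model that satisfies (B1) and has a positive observed density. Let $\eta>0$, and let $t_0,t_1$ be independent and uniform on $[0,\sigma)$, where $0<\sigma\le1$. With probability at least $1-2\eta/\sigma$, for all $\gamma\in(0,1]$,*

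$$\big|\psi-\mathbb E[Y\mid \mathrm{do}(a)]\big|\le \frac{32\,\Delta}{\gamma\,\eta^2}+w(\gamma). \tag{5}$$

*The first term is optimal up to its constant. For $\sigma=1$ and any $\gamma,\eta\in(0,1/200]$, there is a model with binary observed variables in which (5), with $10^{-5}$ in place of 32, fails with probability greater than $2\eta$.*

The right side of (5) depends on the model only through its observed law. Theorem 3 shows that a term accounting for weak relevance cannot be omitted.

## 6 Conclusion

The Verma constraint certifies the front-door formula without assuming true mediation, and without any faithfulness condition on the mediator and outcome mechanisms. What remains is a time order, positivity, observable relevance, and the absence of coincidences along one walk from the anchor to the treatment. Existing tests of the constraint can be used unchanged under these assumptions. We have not treated continuous treatments, and Theorems 3 and 4 cover only one block of mediators.

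# Appendix

Appendix A proves the two lemmas behind Theorem 1. Appendix B proves the theorems.

Under (B1) we have $p(x\mid \mathrm{do}(a))=p(x)$. Since $f_A\le1$, we also have $p(a,v\mid x)\le p(v\mid x,\mathrm{do}(a))$ for all values $v$ of the blocks. In particular, the starred quantities are well defined and positive a.e.

## A From The Anchor To The Treatment

**Lemma 1.** *Under (B1) and (B2), one of the following holds.*

1. *(V) fails for almost every $\theta$.*
2. *(V) is stable and, for almost every value of the observed variables, the function $\theta\mapsto Q_J^\theta$ does not depend on the rows $\theta_A$.*

*Proof.* Following the arrows along the walk from any of its vertices leads to a collider or an endpoint. Hence every vertex of $T$ belongs to, or is an ancestor of, $X\cup\{A\}$. By (B1), $T$ contains no block variable, and the last edge of the walk points into $A$.

**Reduction to an identity.** Consider tuples $\omega=(c,z_0,z_1,m_1,y_1,\dots,m_J,y_J)$ with $z_i$ in cell $i$. By Fubini's theorem, (V) holds at $\theta$ if and only if $Q_J^\theta(z_0)=Q_J^\theta(z_1)$ for a.e. $\omega$.

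The joint density is affine in each $\theta_V$ separately. It is therefore a convex combination of the densities at the finitely many extreme points of the closure $\overline\Theta$. For $\omega$ outside a fixed null set, all marginal densities used below are thus polynomials in $\theta$ with finite coefficients. By (B2) they are positive on $\Theta$. So $Q_J^\theta(z_0)-Q_J^\theta(z_1)$ is a rational function of $\theta$.

A non-zero rational function vanishes only on a null set. If the difference is non-zero for a set of $\omega$ of positive measure, Fubini's theorem gives alternative 1. Otherwise (V) is stable, and for a.e. $\omega$,

$$F(\theta):=Q_J^\theta(z_0)=Q_J^\theta(z_1)\qquad\text{for all }\theta\in\Theta.$$

Fix such an $\omega$. Call $V$ *idle* if $F$ does not depend on $\theta_V$. We must show that $A$ is idle.

If the walk is the edge $Z\to A$, then $Q_J^\theta(z_i)$ involves only the row $\theta_{A,i}$. Hence $F$ depends on neither row, and we are done. Assume from now on that all of $T$ is perturbed.

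**Events.** An *event* $E$ fixes the cells of some vertices in $T\setminus\{A\}$. It must fix $Z$, and must fix each vertex of $C\cap T$ at the cell given by $c$. Let $P_E(\cdot)$ denote a joint density under $\theta$, evaluated at $c$ and at the $z_i$ selected by $E$, with the hidden vertices fixed by $E$ integrated only over their assigned cells. Put

$$\Phi(\theta,E)=\sum_a\frac{P_E(a)}{\sum_{a'}P_E(a')}\prod_{j=1}^J\frac{P_E(a,m_1,y_1,\dots,m_j,y_j)}{P_E(a,m_1,y_1,\dots,m_j)}.$$

This expression is unchanged if all the $P_E(\cdot)$ are multiplied by a common positive number. Say that $E$ *represents* $F$ if $\Phi(\cdot,E)=F$ on $\Theta$. The two events $E_0,E_1$ that fix only $Z$ and $C\cap T$ represent $F$.

We will take limits in which some rows of one vertex $V\ne A$ become unit vectors, so that $V$ is reset with certainty. Suppose that $E$ extends to an assignment of cells to $T\setminus\{A\}$ that agrees with these certain resets. On that assignment, each factor (2) is positive wherever the original factor is. By (B2), all the $P_E(\cdot)$ remain positive, so $\Phi(\cdot,E)$ is continuous at the limit. Each limit below has this property.

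**Rule 1.** *If $V$ is fixed at cell 0 by a representing event $E$ and at cell 1 by a representing event $E'$, then $V$ and its children in $T$ are idle.*

Move every row of $V$ a fraction $t<1$ of the way to the certain reset to cell 1. This multiplies each $P_E(\cdot)$ by $1-t$, so $F$ is unchanged. Now compute $F$ from $E'$ and let $t\to1$. The limit does not involve $\theta_V$, so $V$ is idle. Each row of a child of $V$ specifies a cell of $V$, and is therefore absent from $\Phi(\cdot,E)$ or from $\Phi(\cdot,E')$. So $F$ depends on none of these rows.

**Rule 2.** *If a hidden vertex $V\in T$ is idle, so are its children in $T$.*

For either $i$, let all rows of $V$ tend to the certain reset to cell $i$. Then $F(\theta)$ equals the limiting value of $\Phi(\cdot,E_0)$. This value does not involve the rows of the children in which $V$ has cell $1-i$.

**Rule 3.** *Let $V$ be idle and fixed by a representing event $E$. Let $W\in T\setminus\{A\}$ be a parent of $V$ that $E$ does not fix. Then both extensions of $E$ to $W$ represent $F$.*

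Fix $i\in\{0,1\}$. In the rows of $V$ in which $W$ has cell $1-i$, pass to the certain reset to the cell of $V$ that $E$ excludes. Call the limit $\theta'$. By idleness and continuity, $\Phi(\theta',E)=F(\theta)$. Under $\theta'$, the part of $E$ with $W$ in cell $1-i$ has weight zero, and the part with $W$ in cell $i$ is unchanged. Hence $\Phi(\theta',E)=\Phi(\theta,E\cup\{W\text{ in cell }i\})$.

**Propagation.** We now follow the walk $Z=V_0,\dots,V_\ell=A$, in the style of the Bayes-ball algorithm (Shachter, 1998). Maintain a family of representing events, initially $\{E_0,E_1\}$, enlarged only by adding both events from Rule 3. A vertex outside $C$ that is fixed by some member is then fixed at each of its cells by some member, so Rule 1 applies to it.

We claim that $V_n$ is idle, and that it is fixed by a member of the family if $n=0$ or $V_{n-1}\leftarrow V_n$. For $n=0$ this follows from Rule 1. For the inductive step there are two cases.

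- Suppose $V_n\to V_{n+1}$. Then $V_n$ is $Z$ or a hidden non-collider, and Rule 1 or Rule 2 makes $V_{n+1}$ idle.
- Suppose $V_n\leftarrow V_{n+1}$. Then $V_n$ is fixed by a member of the family, either by the inductive claim or because it is a collider in $C$. Also $V_{n+1}\notin C\cup\{A\}$. If no member yet fixes $V_{n+1}$, apply Rule 3. Rule 1 then makes $V_{n+1}$ idle.

Taking $n=\ell$ completes the proof. ∎

For non-negative weights $\tau=(\tau_a)$ with sum $|\tau|$, define

$$p_\tau(a,v\mid x)=\frac{p(a,v\mid x)+\tau_a\,p(v\mid x,\mathrm{do}(a))}{1+|\tau|}. \tag{6}$$

This is the observed law when $f_A$ is replaced by $(f_A+\tau)/(1+|\tau|)$. A subscript $\tau$ marks quantities computed from it.

**Lemma 2.** *Assume (B1) and a positive observed density. The function $\tau\mapsto Q_{J,\tau}$ is constant for almost every value of the variables if and only if (3) and (4) hold for all $a$ and $j$.*

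*Proof.* By integrating out $y_J,\dots,y_{j+1}$, constancy for $J$ is equivalent to constancy for all $j\le J$. Put

$$G_j(a,\tau_a)=(1+|\tau|)\,s_\tau(a)\,r_{1,\tau}(a)\cdots r_{j,\tau}(a).$$

By (6), this depends on $\tau$ only through $\tau_a$. Since $(1+|\tau|)Q_{j,\tau}=\sum_aG_j(a,\tau_a)$, the function $Q_{j,\tau}$ is constant if and only if

$$G_j(a,\tau_a)=G_j(a,0)+\tau_aQ_j\qquad\text{for all }a\text{ and }\tau_a\ge0. \tag{7}$$

For $j=0$, (7) holds because $G_0(a,\tau_a)=s(a)+\tau_a$.

Suppose (7) holds for $j-1$ and (3) holds for all indices below $j$. Fix $a$ and omit it from the notation. Put $g=G_{j-1}(a,0)$ and $\lambda=\tau_aQ_{j-1}/g$. Given $x$, the observed density of $(a,m_1,y_1,\dots,m_j)$ is $gk_j$, and the interventional density of $(m_1,y_1,\dots,m_j)$ is $Q_{j-1}k_j^*$. Therefore

$$G_{j-1}(a,\tau_a)=g(1+\lambda),\qquad r_{j,\tau}=\frac{k_jr_j+\lambda k_j^*r_j^*}{k_j+\lambda k_j^*}.$$

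The right side of (7) is $g(r_j+\lambda q_j)$. So (7) for $j$ is equivalent to

$$(1+\lambda)(k_jr_j+\lambda k_j^*r_j^*)=(r_j+\lambda q_j)(k_j+\lambda k_j^*)\qquad\text{for all }\lambda\ge0.$$

The constant terms agree. The coefficients of $\lambda^2$ agree exactly when $r_j^*=q_j$. Given this, the coefficients of $\lambda$ agree exactly when $(r_j-q_j)(k_j-k_j^*)=0$. Induction on $j$ proves both directions. ∎

## B Proofs

**Theorem 1.** Part (a) follows from Lemma 1.

For (b), fix $\theta\in\Theta$ and replace each row $\theta_{A,b}$ by $(\theta_{A,b}+\tau)/(1+|\tau|)$. The new parameter lies in $\Theta$, and its observed law is (6) applied to the model at $\theta$. By Lemma 1, $Q_J$ is unchanged. Lemma 2 gives (3) and (4).

By (3), the left side of (F) equals $p(x)k_J^*(a)Q_J$. Neither $k_J$ nor $k_J^*$ involves $y_J$, so (4) makes them equal at almost every relevant history.

For (c), the law at $\theta$ given $x$ is (6) with $\tau=\theta_{A,b}/(1-|\theta_{A,b}|)$, where $b$ is the cell of $z$. By Lemma 2, $Q_J^\theta=Q_J^0$, which does not depend on $z$. ∎

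**Theorem 2.** We use three standard facts.

- For fixed finite state spaces of size at least two, an independence that holds for all positive tables on a DAG is a d-separation (Meek, 1995; see Boeken et al., 2026, Theorem 2).
- d-separation satisfies decomposition, weak union, contraction and composition (Pearl, 1988).
- Latent projection preserves separations among the retained variables (Verma and Pearl, 1990).

Tables on $\mathcal G$, together with any positive law for $A'$, define a distribution $p'$ on $\mathcal G'$. All positive tables on $\mathcal G'$ arise in this way, and

$$p'(x,A=a,v\mid A'=a)=p(x,a,v),\qquad p'(x,v\mid A'=a)=p(x,v\mid \mathrm{do}(a)).$$

*1 ⇔ 2.* Constraint (V) is a finite system of rational equations in the tables. It holds either identically or on a null set.

*2 ⇒ 3.* Perturbing positive tables gives positive tables on $\mathcal G$. So (V) is stable in every such model, and (3) and (4) hold for all tables. By (3) and (V), $r_j^*(a)$ depends on neither $a$ nor $z$. This is the independence in (G1) for every $p'$, so (G1) holds.

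By the second d-connection, some tables make $r_J(a)$ depend on $z$, whereas $q_J$ does not. Thus $r_J(a)-q_J$ is a non-zero rational function of the tables at some configuration of the observed variables. Relabelling states shows that the same is true at every configuration. Hence (4) forces $k_J=k_J^*$ identically. Together with (3), this proves (F).

Summing successively over $m_J,m_{J-1},\dots$ gives $k_j=k_j^*$ for all $j$. Taking ratios, and writing $H$ for the history of $M_j$, we get

$$p'(m_j\mid H,A=a,A'=a)=p'(m_j\mid H,A'=a).$$

The vertex $A$ has no children in $\mathcal G'$. Permuting the output values in its table therefore leaves the right side unchanged, and replaces $A=a$ on the left by any other value. So the independence in (G2) holds for every $p'$, and (G2) follows.

*3 ⇒ 2.* We show that $A\perp A'\mid H$ in $\mathcal G'$ for every initial segment $H$ of $(X,M_1,Y_1,\dots,Y_J)$. For $H=X$ this holds because $A'$ is a root with no descendant in $X\cup\{A\}$. Suppose it holds for $H$.

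- If the next block is $M_j$, then (G2) and contraction give $A\perp\{A',M_j\}\mid H$.
- If the next block is $Y_j$, then (G1), weak union and composition give $\{A,Y_j\}\perp A'\mid H$.

In both cases weak union completes the step.

The first separation shows that $p'(A=a\mid H)$ is unchanged when $M_j$ is appended to $H$. The second shows that, for the history $H$ of $Y_j$,

$$r_j(a)=p'(y_j\mid H,A=a)=p'(y_j\mid H)\,\frac{p'(A=a\mid H,y_j)}{p'(A=a\mid H)}.$$

Multiply these identities over $j$ and by $s(a)=p'(A=a\mid x)$. The ratios telescope, and summing over $a$ gives $Q_J=\prod_jp'(y_j\mid\text{history})$. By (G1), this does not depend on $z$.

Finally, we have just shown that $A$ and $A'$ are separated given all other observed variables. A bidirected path from $A$ to a child $V$ would give a path $A\leftrightarrow\cdots\leftrightarrow V\leftarrow A'$ in the latent projection of $\mathcal G'$. All its inner vertices are conditioned colliders, a contradiction. ∎

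**Theorem 3.** We first record the construction underlying the bounds of Manski (1990). Suppose that, for each treatment value $a'$, we are given a law $p_{a'}(m,y\mid x)$ with

$$p_{a'}(m,y\mid x)\ge p(a',m,y\mid x). \tag{8}$$

Let $U$ be hidden, uniform on $[0,1]$ and independent of $X$. Set $A=\alpha(X,U)$, with $\alpha$ chosen to give the law $p(a'\mid x)$. When $A=a'=\alpha(X,U)$, draw $(M,Y)$ from $p(m,y\mid a',x)$. When $A=a'\ne\alpha(X,U)$, draw it from

$$\frac{p_{a'}(m,y\mid x)-p(a',m,y\mid x)}{1-p(a'\mid x)}.$$

This model has observed law $p$ and interventional laws $p_{a'}$. It satisfies (B1), and (B2) with the walk $Z\to A$.

Now take any stable model with observed law $p$. Since $k^*\ge sk$, we can write $k^*=sk+(1-s)k'$, where $k'$ is a probability vector in $m$ for each $x$. By (4), $k'=k$ outside $I_x$. By (3),

$$\mathbb E[Y\mid \mathrm{do}(a)]-\psi=\sum_xp(x)(1-s)\sum_{m\in I_x}(k'-k)\,\mu_z(m,c).$$

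As $k'$ ranges over the probability vectors that agree with $k$ outside $I_x$, the right side ranges over $[L^-,L^+]$.

Conversely, given such a $k'$, put $p_a=\{sk+(1-s)k'\}q$, and put $p_{a'}=k(a')q$ for $a'\ne a$. For treatment $a$ and $m\in I_x$, (8) holds because $q=r$. In all other cases it holds because $q\ge s(a')r(a')$. The resulting model satisfies (V), (3) and (4), so it is stable by Theorem 1(c).

The last assertion follows because $L^+-L^-=\sum_xp(x)(1-s)\sum_{m\in I_x}k\,(\mu_x^+-\mu_x^-)$. ∎

**Theorem 4.** *Upper bound.* Fix $z$ and $t_{1-z}$, and write $t=t_z$. The function $h=\mu_{1-z}$ does not depend on $t$. Let $s_t,k_t,\nu_t$ and $\mu^t$ denote $s,k,\nu$ and $\mu_z$ in the modified model at level $z$. Let $s,k,\nu$ now denote their values at $t=0$. Put

$$\nu^*=\mathbb E[Y\mid m,x,\mathrm{do}(a)],\qquad D=\sum_{a'\ne a}p(a'\mid x)\{\mathbb E[Y\mid a',m,x]-h\},$$

with $D$ computed at $t=0$. For each $(c,m)$, define the quadratic form

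$$N(u,v)=(us+v)\{usk(\nu-h)+vk^*(\nu^*-h)\}+uD\,(usk+vk^*).$$

Let $B$ be the sum of the absolute values of its three coefficients.

At $(u,v)=(1-t,t)$, the mixture identity (6) gives

$$s_t=us+v,\qquad s_tk_t=usk+vk^*,\qquad s_tk_t\nu_t=usk\nu+vk^*\nu^*,$$

and also $\mu^t-h=s_t(\nu_t-h)+uD$. Consequently,

$$N_t:=N(1-t,t)=s_tk_t(\mu^t-h),\qquad N(0,1)=k^*(\nu^*-h),\qquad N(1,-s)=sD(k-k^*). \tag{9}$$

Each of these has absolute value at most $B$. Moreover,

$$s_t(k_t-k^*)=us(k-k^*),\qquad s_t(\nu_t-\mu^t)=(1-s_t)(\mu^t-h)-uD.$$

Using $(k_t-k^*)_+\le k_t$, we obtain

$$s_t^2|\nu_t-\mu^t|\,(k_t-k^*)_+\le|N_t|+u^2|N(1,-s)|\le2B. \tag{10}$$

Both $k_t$ and $k^*$ are densities in $m$, and $\mu^t,\nu^*\in[0,1]$. Separating their common part gives

$$\Big|\int(k_t\mu^t-k^*\nu^*)\,dm\Big|\le\int e\,dm,\qquad e=\min(k_t,k^*)\,|\mu^t-\nu^*|+(k_t-k^*)_+.$$

Everywhere $e\le k_t$. Where $s_t^2|\nu_t-\mu^t|\ge\gamma$ we have $s_t\ge\gamma$, so (9) and (10) give

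$$e\le k_t|\mu^t-h|+k^*|\nu^*-h|+2B/\gamma\le4B/\gamma.$$

Let $\|\cdot\|_z$ be the $L^1$ norm with respect to $p(c,z)\,dc\,dm$. Note that $\|B\|_z$ is finite, and that $\sum_z\|N_{t_z}\|_z=\Delta$. We have shown

$$\big|\psi-\mathbb E[Y\mid \mathrm{do}(a)]\big|\le\frac4\gamma\sum_z\|B\|_z+w(\gamma). \tag{11}$$

It remains to prove a Remez-type estimate, for which we use the classical interpolation argument. We claim that

$$S=\{t\in[0,1):8\|N_t\|_z<\eta^2\|B\|_z\}$$

has length at most $\eta$. Otherwise $S$ contains points $\xi_1<\xi_2<\xi_3$ with consecutive gaps at least $\eta/2$. Lagrange interpolation gives

$$N(u,v)=\sum_iN_{\xi_i}\prod_{j\ne i}\frac{-\xi_ju+(1-\xi_j)v}{\xi_i-\xi_j}.$$

The absolute coefficients of each linear numerator sum to one. The three denominators have absolute values at least $\eta^2/2$, $\eta^2/4$ and $\eta^2/2$. Thus $\|B\|_z\le8\eta^{-2}\max_i\|N_{\xi_i}\|_z<\|B\|_z$, a contradiction.

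So, conditionally on $t_{1-z}$, we have $t_z\in S$ with probability at most $\eta/\sigma$. Outside the two exceptional events, $\sum_z\|B\|_z\le8\Delta/\eta^2$, and (11) gives (5).

*Optimality.* Let $C=\emptyset$ and $a=1$. Let $Z,A,M$ be independent fair bits under the observed law, and let $Y$ be binary with

$$\mathbb E[Y\mid A,m,z]=\beta_m+(2A-1)d,\qquad \beta_0=\tfrac13,\quad\beta_1=\tfrac23,\quad d=5\gamma.$$

Then $q$ is the Bernoulli law with mean $\beta_m$. Prescribe the interventional laws $q/2$, except for treatment 1 at $z=1$. There prescribe $q/2+\delta_mr$, where $\delta_1=-\delta_0=1/8$. Condition (8) holds because $r(a')\le4q/3$ for both treatments. So these laws are realized by a model, and in it $\mathbb E[Y\mid \mathrm{do}(1)]=\frac12+\frac1{48}$.

At $z=0$, Lemma 2 and (6) give $\mu_0=\beta_m$ and $k_t=1/2$ for every $t_0$. At $z=1$, substitution gives

$$N_t=t^2\delta_md,\qquad s_t=\tfrac{1+t}2,\qquad k_t=\tfrac12+\delta_m\,t/s_t,\qquad s_tk_t\ge\tfrac14.$$

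Hence $|\mu_1-\beta_m|\le t_1^2d/2$, and so $\Delta\le t_1^2d/2$.

Consider the rectangle $t_0\le1/8$, $t_1\le17\eta$. Its area exceeds $2\eta$, and on it $t_1\le1/8$. At both levels of $Z$,

$$s_t^2|\nu_t-\mu^t|=s_t(1-s_t)\,|\mu^t-\beta_m+d|\ge\tfrac{63}{256}\cdot\tfrac{127}{128}\,d>\gamma,$$

so $w(\gamma)=0$. Also $\psi\le\frac12+\frac1{192}+\frac d{256}$, so the bias exceeds $1/100$ in absolute value. On the other hand, $10^{-5}\Delta/(\gamma\eta^2)\le10^{-5}\cdot722.5<1/100$. The modified inequality therefore fails throughout the rectangle. ∎
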